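\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\TL}{TL_{\alpha}^{\epsilon}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of Exact Recovery for the $TL_{\alpha}^{\epsilon}$ Relaxation of Affine Matrix Rank Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Affine matrix rank minimization (AMRM) asks for the lowest-rank solution of a system of linear equations. Cui, Peng, Li, Jia and Wen replaced the rank by the nonconvex $\TL$ function. Their main theorem states that, under a restricted isometry property (RIP), the resulting problem (TLAMRM) has the same unique solution as the problem (AMRM). In this paper, we give a short self-contained proof of that theorem. We truncate the singular value decomposition of a competing solution once, and show by three elementary estimates that the truncation equals the minimum-rank solution. The only matrix perturbation result needed is that singular values are $1$-Lipschitz. Neither a block decomposition nor a matrix inequality for concave functions is used. The proof works for every $\epsilon>0$, under a weaker RIP condition that does not involve $\alpha$ or $\epsilon$.
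\end{abstract}

\begin{IEEEkeywords}
Affine matrix rank minimization, $\TL$ function, Exact recovery, Restricted isometry property.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}

Many tasks in system identification, collaborative filtering and imaging require a low-rank matrix to be reconstructed from linear measurements. Given a linear map $\A:\R^{m\times n}\to\R^{d}$, with $m\leq n$, and a vector $b\in\R^{d}$, the basic model is
\begin{equation}\label{amrm}
(\mathrm{AMRM})\quad \min_{X\in\R^{m\times n}}\rank(X)\ \ \mathrm{s.t.}\ \ \A(X)=b.
\end{equation}
This problem is NP-hard. Recht, Fazel and Parrilo \cite{recht} proved that the rank may be replaced by the nuclear norm, without changing the solution, when $\A$ has a suitable restricted isometry property (RIP).

Nonconvex penalties can follow the rank more closely. Cui, Peng, Li, Jia and Wen \cite{cui} introduced the penalty
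\begin{equation}\label{tl}
\TL(X)=\sum_{i=1}^{m}\varphi(\sigma_{i}(X)),\quad
\varphi(t)=\frac{t^{1/2}}{(t+\epsilon)^{1/2-\alpha}},
\end{equation}
where $\sigma_i(X)$ are the singular values of $X$, and the problem
\begin{equation}\label{tlamrm}
(\mathrm{TLAMRM})\quad \min_{X\in\R^{m\times n}}\TL(X)\ \ \mathrm{s.t.}\ \ \A(X)=b.
\end{equation}
Their main theorem \cite[Theorem 1]{cui}, restated below as Corollary~\ref{cor}, gives an RIP condition under which (\ref{amrm}) and (\ref{tlamrm}) are equivalent. Their argument follows \cite{recht}. It splits the error according to the row and column spaces of the minimum-rank solution, applies a matrix triangle inequality for $\TL$, and cuts one part of the error into a sequence of blocks. It also rescales the error, a step that is not justified as written (see Remark~\ref{gap}).

A second route can be assembled from general results, in three stages. First, the concave Mirsky inequality
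\begin{equation}\label{mirsky}
\sum_{i}\big|f(\sigma_i(M))-f(\sigma_i(N))\big|\leq\sum_{i}f(\sigma_i(M-N))
\end{equation}
holds for concave $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$; see Audenaert \cite{audenaert}, Yue and So \cite{yue}, and the simplified proof of Foucart \cite{foucart}. It reduces recovery to a condition on the null space of $\A$ \cite{yue,foucart,icra}. Second, the comparison of penalties due to Gribonval and Nielsen \cite{gribonval} reduces the condition for $\varphi$ to the condition for $t^{1/2}$. Third, the latter is derived from the RIP by the block decomposition of Cand\`es, Romberg and Tao \cite{crt}, as adapted to $\ell_p$ by Chartrand \cite{chartrand}. For Schatten quasi-norms, Oymak, Mohan, Fazel and Hassibi \cite[Theorem 3]{oymak} carry out the first stage without (\ref{mirsky}), but they still need Uchiyama's subadditivity theorem \cite{uchiyama}.

In this paper, we show that both the concave matrix inequalities and the block decomposition can be dropped. We never decompose the error $X-X_0$ between a competitor $X$ and the minimum-rank solution $X_0$. We truncate $X$ itself, and consider the distance $\eta$ from the truncation to $X_0$. If $\TL(X)\leq\TL(X_0)$, then the sum of the discarded singular values is at most a small multiple of $\eta$. The RIP says that this sum is at least a larger multiple of $\eta$. Hence $\eta=0$.

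Several ingredients come from earlier work. The objective is split at the index $\rank(X_0)$ as in \cite[Theorem 3]{oymak}, which is the closest argument known to us. Comparing two penalties through their monotone ratio is the idea of \cite{gribonval}. Malek-Mohammadi et al.\ \cite{srf,bounds} bound the error of a feasible point by its own small singular values or entries. In particular, \cite{srf} does so with Weyl's inequality and obtains recovery in the limit of a vanishing smoothing parameter, and \cite{bounds} estimates the measurements of a tail term by term. Our contribution is to close such an estimate on itself, which gives exact recovery for fixed parameters.

Section~\ref{sec2} fixes the notation and proves two elementary lemmas. Section~\ref{sec3} proves the equivalence of the problems (AMRM) and (TLAMRM), and Section~\ref{sec4} concludes. The algorithmic results of \cite{cui} are not considered here.

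\section{Notation and preliminary results}\label{sec2}

This section collects all that the proof needs about singular values and about the function $\varphi$.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and $\|\cdot\|_F$ for the Frobenius norm of a matrix. A singular value decomposition of $X\in\R^{m\times n}$ is written $X=\sum_{i}\sigma_i(X)u_iv_i^{\top}$, where $\{u_i\}$ and $\{v_i\}$ are orthonormal families and $\sigma_1(X)\geq\cdots\geq\sigma_m(X)\geq0$. Summation indices always lie in $\{1,\dots,m\}$, empty sums are zero, and $\sigma_i(X)=0$ for $i>m$. A matrix $X$ is \emph{feasible} if $\A(X)=b$.

Throughout, $\alpha\in[0,1/2]$ and $\epsilon>0$. We factor $\varphi$ as
\[
\varphi(t)=w(t)\sqrt{t},\qquad w(t)=(t+\epsilon)^{\alpha-1/2}.
\]
The weight $w$ is positive and nonincreasing on $[0,\infty)$.

\subsection{Preliminary results}

The first lemma is a weak form of Weyl's classical inequality.

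\begin{lemma}\label{weyl}
For all $M,N\in\R^{m\times n}$ and all $i\geq1$,
\[
|\sigma_i(M)-\sigma_i(N)|\leq\|M-N\|_F.
\]
\end{lemma}

\begin{proof}
We may assume $i\leq m$. By the Courant--Fischer formula \cite[Section 3.1]{horn}, $\sigma_i(M)=\max_{V}\min_{v}\|Mv\|_2$, where $V$ runs over the $i$-dimensional subspaces of $\R^n$ and $v$ over the unit vectors of $V$. Every unit vector satisfies $\|Mv\|_2\leq\|Nv\|_2+\|M-N\|_F$, so $\sigma_i(M)\leq\sigma_i(N)+\|M-N\|_F$. Now exchange $M$ and $N$.
\end{proof}

\begin{lemma}\label{scalar}
Let $s,t,\eta\geq0$.\\
(a) If $s\leq\eta$, then $w(\eta)\sqrt{s}\leq\varphi(s)$.\\
(b) If $t\leq s+\eta$, then $\varphi(t)-\varphi(s)\leq w(\eta)\sqrt{\eta}$.
\end{lemma}

\begin{proof}
Part (a) holds because $w(\eta)\leq w(s)$. For (b), note that $\varphi(x)=\big(x/(x+\epsilon)\big)^{1/2}(x+\epsilon)^{\alpha}$ is nondecreasing. Hence
\begin{align*}
\varphi(t)\leq\varphi(s+\eta)&\leq w(s+\eta)\big(\sqrt{s}+\sqrt{\eta}\big)\\
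&\leq w(s)\sqrt{s}+w(\eta)\sqrt{\eta}.\qedhere
\end{align*}
\end{proof}

\section{Equivalence of the problems (AMRM) and (TLAMRM)}\label{sec3}

In this section, we prove a recovery theorem and then check that its hypothesis is implied by that of \cite[Theorem 1]{cui}.

\begin{definition}[see \cite{recht,cui}]
For an integer $r\geq1$, the RIP constant $\delta_r=\delta_r(\A)$ is the least $\delta\geq0$ such that
\[
(1-\delta)\|X\|_F^2\leq\|\A(X)\|_2^2\leq(1+\delta)\|X\|_F^2
\]
whenever $\rank(X)\leq r$.
\end{definition}

These constants are nondecreasing in $r$. We shall use the upper inequality only for matrices of rank one.

\begin{theorem}\label{main}
Let $\alpha\in[0,1/2]$ and $\epsilon>0$, and let $X_0$ be a feasible matrix of rank $\beta$. Suppose that, for some integer $k\geq1$,
\begin{equation}\label{cond}
16k^{2}(1-\delta_{2\beta+k})>\beta^{4}(1+\delta_{1}).
\end{equation}
Then $X_0$ is the unique minimizer of the problem (TLAMRM), and also of the problem (AMRM).
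\end{theorem}

\begin{proof}
Condition (\ref{cond}) gives $\delta_{2\beta+k}<1$. Thus $\A$ annihilates no nonzero matrix of rank at most $2\beta$, and $X_0$ is the unique minimizer of (AMRM).

Now let $X$ be feasible with $\TL(X)\leq\TL(X_0)$. We must show that $X=X_0$. Take a singular value decomposition $X=\sum_i s_iu_iv_i^{\top}$, where $s_i=\sigma_i(X)$, and put
\[
H=\sum_{i\leq\beta+k}s_iu_iv_i^{\top},\qquad \eta=\|H-X_0\|_F,
\]
\[
S=\sum_{i>\beta}\sqrt{s_i},\qquad T=\sum_{j>\beta+k}s_j.
\]

First, we compare the penalties. We have $\sigma_i(H)=s_i$ for $i\leq\beta+1$, and $\sigma_{\beta+1}(X_0)=0$. Lemma~\ref{weyl}, applied to $H$ and $X_0$, therefore gives
\begin{equation}\label{close}
\begin{aligned}
\sigma_i(X_0)&\leq s_i+\eta &&\text{for } i\leq\beta,\\
s_i&\leq s_{\beta+1}\leq\eta &&\text{for } i>\beta.
\end{aligned}
\end{equation}
Using in turn Lemma~\ref{scalar}(a), the inequality $\TL(X)\leq\TL(X_0)$ and Lemma~\ref{scalar}(b), we get
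\begin{align*}
w(\eta)S\leq\sum_{i>\beta}\varphi(s_i)
&\leq\sum_{i\leq\beta}\big[\varphi(\sigma_i(X_0))-\varphi(s_i)\big]\\
&\leq\beta\,w(\eta)\sqrt{\eta}.
\end{align*}
Since $w(\eta)>0$, it follows that
\begin{equation}\label{one}
S^2\leq\beta^2\eta.
\end{equation}

Next, the inequality $(x+y)^2\geq4xy$ gives
\begin{equation}\label{two}
S^2\geq4\Big(\sum_{\beta<i\leq\beta+k}\sqrt{s_i}\Big)\Big(\sum_{j>\beta+k}\sqrt{s_j}\Big)\geq4kT,
\end{equation}
because, for each index $j$ in the second sum, the first sum has $k$ terms that are all at least $\sqrt{s_j}$.

Finally, $\rank(X_0-H)\leq2\beta+k$, and $\A(X_0-H)=\A(X-H)$ by feasibility. The RIP and the triangle inequality in $\R^d$ give
\begin{equation}\label{three}
\begin{aligned}
\sqrt{1-\delta_{2\beta+k}}\;\eta
&\leq\Big\|\sum_{j>\beta+k}s_j\,\A(u_jv_j^{\top})\Big\|_2\\
&\leq\sqrt{1+\delta_1}\;T.
\end{aligned}
\end{equation}

By (\ref{one}) and (\ref{two}) we have $4kT\leq\beta^2\eta$, so (\ref{three}) yields
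\[
4k\sqrt{1-\delta_{2\beta+k}}\;\eta\leq\beta^2\sqrt{1+\delta_1}\;\eta.
\]
Together with (\ref{cond}), this forces $\eta=0$. Then $H=X_0$, and (\ref{close}) shows that $s_i=0$ for all $i>\beta$. Hence $X=H=X_0$.
\end{proof}

\begin{corollary}[Theorem 1 of \cite{cui}]\label{cor}
Let $X_0$ be a minimizer of the problem (AMRM), of rank $\beta\geq1$, and let $\alpha\in[0,1/2]$ and $\epsilon\in(0,1/3]$. Suppose that, for some integer $k>2\beta$,
\begin{equation}\label{old}
\epsilon^{1-2\alpha}(2\beta)^{-3/2}\sqrt{1-\delta_{2\beta+k}}-\sqrt{\frac{1+\delta_k}{k}}>0.
\end{equation}
Then the problem (TLAMRM) has exactly one minimizer $X^{\ast}$, and $X^{\ast}=X_0$.
\end{corollary}

\begin{proof}
Since $\epsilon^{1-2\alpha}\leq1$ and $\delta_k\geq\delta_1$, condition (\ref{old}) implies
\begin{equation}\label{cubic}
k(1-\delta_{2\beta+k})>8\beta^3(1+\delta_1).
\end{equation}
Multiplying by the inequality $16k>\beta$ gives (\ref{cond}), so Theorem~\ref{main} applies.
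\end{proof}

The restriction $\beta\geq1$ is needed only for (\ref{old}) to be defined. If $\beta=0$, then $b=0$, and the zero matrix is plainly the only minimizer of both problems.

\begin{remark}\label{strength}
By (\ref{cubic}), condition (\ref{old}) can hold only when $k>8\beta^3$. For fixed $\alpha<1/2$ and fixed $k$, it also fails once $\epsilon$ is small enough. Condition (\ref{cond}) is independent of $\alpha$ and $\epsilon$, and it holds, for example, if $k=\beta^2$ and $\delta_{2\beta+k}<15/17$. We do not claim that it is sharp. For Schatten quasi-norms, RIP conditions of order $2\beta$ are available through (\ref{mirsky}); see \cite{yue}.
\end{remark}

\begin{remark}\label{gap}
The proof in \cite{cui} obtains $\TL(E_c)\leq\TL(E_0)$ for two parts $E_0,E_c$ of the error, in its equation (27). In its equation (30), it uses this inequality for $\gamma^{-1}E_c$ and $\gamma^{-1}E_0$ with $\gamma$ large. As $\TL$ is not homogeneous for $\alpha<1/2$, this inference is not valid in general. Indeed, for $\alpha=0$, $E_0=\mathrm{Diag}(\epsilon,\epsilon,0)$ and $E_c=\mathrm{Diag}(0,0,9\epsilon)$,
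\[
TL_0^{\epsilon}(\gamma^{-1}E_c)=\frac{3}{\sqrt{9+\gamma}},\quad
TL_0^{\epsilon}(\gamma^{-1}E_0)=\frac{2}{\sqrt{1+\gamma}}.
\]
The inequality holds at $\gamma=1$ and fails for every $\gamma>27/5$. The proof above involves no rescaling, and it confirms that the theorem of \cite{cui} is correct as stated.
\end{remark}

\section{Conclusion}\label{sec4}

We have proved the equivalence theorem of Cui, Peng, Li, Jia and Wen for the problems (AMRM) and (TLAMRM) in full, for every $\epsilon>0$ and under a weaker RIP condition. After one truncation of the competing solution, the proof consists of the estimates (\ref{one}), (\ref{two}) and (\ref{three}). They come from the Lipschitz continuity of singular values, the arithmetic--geometric mean inequality, and the triangle inequality combined with the RIP. The same proof applies to any nondecreasing penalty $w(t)\sqrt{t}$ with $w$ positive and nonincreasing on $[0,\infty)$.

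\end{document}
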